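\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}

\title{A Simpler Proof of the Equivalence of Strict and Non-Strict\\
Input-to-State Stability Conditions for Time-Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locally Lipschitz control systems that are periodic in time.
Malisoff and Mazenc showed that input-to-state stability (ISS) of such a
system is equivalent to five other conditions, including the existence of
a non-strict Lyapunov function whose decay rate is bounded and
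persistently exciting. We give a short, self-contained proof of all these
equivalences. A first-order filter of the decay rate makes a non-strict
Lyapunov function strict. The converse Lyapunov step is proved directly,
by adding up one smooth bounded function for each dyadic input level. No
converse Lyapunov theorem, auxiliary feedback system or partition of
unity is used. A rigid body example illustrates the filter construction.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to \citet{S89}, is usually
verified by means of Lyapunov functions. For time-invariant systems,
\citet{SW95} proved that ISS holds exactly when there is a strict ISS
Lyapunov function; \citet{ELW00} treat time-varying systems. In tracking
problems, the Lyapunov function at hand is often non-strict, because its
decay is multiplied by a rate $p(t)$ that can vanish. The main theorem of
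\citet{MM05} says that nothing is lost if the system is locally Lipschitz
and time-periodic and $p$ is bounded and persistently exciting. In that
case the strict and non-strict versions of ISS and of its two Lyapunov
conditions are all equivalent.

Their proof has two parts. The first extends \citet{M03} and makes a
non-strict Lyapunov function strict by adding a correction built from a
double integral of $p$. This is done twice, once for each Lyapunov
condition. The second part links strict Lyapunov functions to ISS and
rests on cited results. Its hard direction follows \citet{SW95} in passing
to a uniformly asymptotically stable system with state-dependent input
bounds. It then convexifies that system and applies a converse Lyapunov
theorem for differential inclusions from \citet{BR01}. Smooth converse
theorems have long proofs of their own, which typically build a nonsmooth
function, smooth it away from the origin by a partition of unity, and
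rescale it to repair the origin \citep{LSW96,TP00}. The recent converse
ISS theorem of \citet{BM26}, which covers infinite-dimensional systems,
also reduces the problem to asymptotic stability under state-dependent
input bounds. It gives a Lipschitz function, whereas a $C^1$ function is
needed here.

This note simplifies both parts. In the first, we replace the double
integral by a solution of $\dot q=p-q$. The correction then needs no tuning
constants, and a single computation serves both Lyapunov conditions. In
the second, we use only \emph{constant} input bounds. For each bound, the
ISS estimate directly yields a smooth function that does not increase
under such inputs, decreases on one annulus, and is constant near the
origin and near infinity. Its construction takes one convolution.
Constancy near infinity limits the effect of larger inputs, so a weighted
sum of these functions is a strict Lyapunov function, already $C^1$ at
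the origin. Beyond calculus and basic facts on differential equations,
such as Gronwall's inequality, we use only that a locally Lipschitz
function is differentiable almost everywhere and that its gradient
commutes with mollification.

Several ingredients are borrowed. The form of the correction is that of
\citet{M03} and \citet{MM05}. Exponentially weighted integrals of an
exciting signal appear in \citet{LPPT05} and in the persistence filters of
\citet{SA09}. Series of truncated, exponentially weighted suprema are
classical in converse Lyapunov theory; see \citet{Y66}, \citet{KJ11} and
\citet{BM26}. Our mollification estimate is the standard one
\citep{LSW96}, and adding smooth functions that are each strictly monotone
on only part of the space is familiar from Conley theory; see
\citet{BS18}. Steps 1, 3 and 4 below are routine arguments of the kind
found in \citet{SW95} and \citet{MM05}. The main change is to give each
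term of the series its own input bound and to cut it off from above, which
makes the reduction to asymptotic stability unnecessary.

Section \ref{sec2} fixes the definitions. Section \ref{sec3} states and
proves the theorem. Section \ref{sec4} treats an example, and Section
\ref{sec5} concludes.

\section{Preliminaries}
\label{sec2}

We use the setting of \citet{MM05}. The class $\Kinf$ consists of the
increasing homeomorphisms of $[0,\infty)$. A continuous function
$\beta:[0,\infty)^2\to[0,\infty)$ belongs to $\KL$ if each $\beta(\cdot,t)$
is strictly increasing and vanishes at $0$, and each $\beta(s,\cdot)$ is
non-increasing with limit $0$. We write $s^+=\max\{s,0\}$.

Consider the system
\begin{equation}\label{sys}
\dot x=f(t,x,u),\qquad t\ge0,\quad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ is locally Lipschitz in $(t,x,u)$ and has period $T>0$ in $t$.
Inputs are measurable and locally essentially bounded, and $|u_o|_I$ is
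the essential supremum of the norm of an input $u_o$ on an interval $I$.
The solution with input $u_o$ and $x(t_o)=x_o$ is $\phi(\cdot;x_o,t_o,u_o)$.

Extend $f$ periodically to all $t\in\R$, and put $z=(t,x)$ and
$F(z,u)=(1,f(t,x,u))$. We call $S_R=\{(t,x)\in\R^{1+n}:|x|\le R\}$ a
\emph{strip}. By periodicity, $F$ is bounded and Lipschitz on each set
$S_R\times\{|u|\le R\}$. Let $A(R)$ be the supremum of $|F|$ on this set.
Then $A$ is non-decreasing and $A\ge1$, so
\begin{equation}\label{A}
|F(z,u)|\le A(|x|)\,A(|u|).
\end{equation}
For a $C^1$ function $V$ of $z$, let $\nabla V$ be its gradient in $(t,x)$
and let $\dot V=\nabla V(z)\cdot F(z,u)$. A $C^1$ function $V$ on
$[0,\infty)\times\R^n$ is \emph{uniformly proper and positive definite}
(UPPD) if, for some $\alpha_1,\alpha_2,\alpha_3\in\Kinf$ and all $(t,x)$,
\begin{equation}\label{uppd}
\alpha_1(|x|)\le V(t,x)\le\alpha_2(|x|),\qquad
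|\nabla V(t,x)|\le\alpha_3(|x|).
\end{equation}
A continuous function $p:\R\to[0,\infty)$ belongs to $\mathcal P$ if, for
some $\tau,\varepsilon,\bar p>0$,
\begin{equation}\label{pe}
p(t)\le\bar p\quad\text{and}\quad\int_{t-\tau}^tp(s)\,ds\ge\varepsilon
\qquad\text{for all }t\ge0.
\end{equation}

\begin{defn}
Let $p\in\mathcal P$, and let $V$ be UPPD. We call $V$ an \emph{ISS(p)
Lyapunov function} if, for some $\mu\in\Kinf\cap C^1$ and $\chi\in\Kinf$,
\begin{equation}\label{imp}
|x|\ge\chi(|u|)\ \Longrightarrow\ \dot V\le-p(t)\mu(|x|).
\end{equation}
We call it a \emph{DIS(p) Lyapunov function} if, for some
$\mu\in\Kinf\cap C^1$ and $\Omega\in\Kinf$,
\begin{equation}\label{dis}
\dot V\le-p(t)\mu(|x|)+\Omega(|u|).
\end{equation}
Both conditions are required for all $t\ge0$, $x$ and $u$. When
$p\equiv1$, we speak of \emph{strict ISS} and \emph{strict DIS Lyapunov
functions}.
\end{defn}

\begin{defn}
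Let $p\in\mathcal P$. System \eqref{sys} is \emph{ISS(p)} if its solutions
exist for all forward times and, for some $\beta\in\KL$ and
$\gamma\in\Kinf$,
\begin{equation}\label{iss}
|\phi(t_o+h;x_o,t_o,u_o)|\le
\beta\Big(|x_o|,\int_{t_o}^{t_o+h}p(s)\,ds\Big)
+\gamma\big(|u_o|_{[t_o,t_o+h]}\big)
\end{equation}
for all $t_o,h\ge0$, all $x_o$ and all inputs $u_o$. It is \emph{ISS} if
this holds with $p\equiv1$.
\end{defn}

We record two standard facts about comparison functions.

\begin{lem}\label{lem}
Let $a:[0,\infty)\to[0,\infty)$ satisfy $a(0)=0$.
\begin{itemize}
\item[(i)] If $a$ is non-decreasing and continuous at $0$, then $a$ has a
majorant in $\Kinf$.
\item[(ii)] If $\inf_{r\ge s}a(r)>0$ for all $s>0$ and $a(s)\to\infty$ as
$s\to\infty$, then $a$ has a minorant $w\in\Kinf\cap C^1$ with
$0\le w'\le1$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), take $s+\int_1^2a(\theta s)\,d\theta$. For (ii), the function
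$b(s)=\inf_{r\ge0}\{a(r)+(s-r)^+\}$ is Lipschitz and non-decreasing, and
$\min\{s/2,\inf_{r\ge s/2}a(r)\}\le b(s)\le\min\{s,a(s)\}$. Put
\[
w(s)=\frac1{1+s}\int_0^sb(r)\,dr .
\]
For $s>0$ we have $w<b$, so $w'=(b-w)/(1+s)\in(0,1]$. Also $w\to\infty$,
because $b\to\infty$.
\end{proof}

\section{Equivalence of the Strict and Non-Strict Conditions}
\label{sec3}

The following is the main theorem of \citet{MM05}.

\begin{thm}\label{main}
Let $f$ be locally Lipschitz in $(t,x,u)$ and periodic in $t$, and let
$p\in\mathcal P$. Then these six conditions on \eqref{sys} are equivalent.
\begin{itemize}\itemsep0pt
\item[$(C_1)$] It has an ISS(p) Lyapunov function.
\item[$(C_2)$] It has a strict ISS Lyapunov function.
\item[$(C_3)$] It has a DIS(p) Lyapunov function.
\item[$(C_4)$] It has a strict DIS Lyapunov function.
\item[$(C_5)$] It is ISS(p).
\item[$(C_6)$] It is ISS.
\end{itemize}
\end{thm}

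Steps 1 and 2 show that $(C_1)$--$(C_4)$ are equivalent, and Step 3 shows
$(C_5)\Leftrightarrow(C_6)$. Steps 4--6 prove
$(C_2)\Rightarrow(C_6)\Rightarrow(C_4)$ and take the place of the results
cited in the original proof. Fix $\tau,\varepsilon,\bar p$ as in
\eqref{pe}.

\step{1} $(C_4)\Rightarrow(C_2)\Rightarrow(C_1)\Rightarrow(C_3)$.
The function $V$ stays the same throughout. For the first implication,
take $\chi=\mu^{-1}\circ(2\Omega)$ and replace $\mu$ by $\mu/2$. For the
second, replace $\mu$ by $\mu/\bar p$. For the third, assume \eqref{imp}
and put $s=|u|$. Then
\[
\dot V+p(t)\mu(|x|)\le
\alpha_3(\chi(s))\,A(\chi(s))\,A(s)+\bar p\,\mu(\chi(s)).
\]
Indeed, the left side is non-positive if $|x|\ge\chi(s)$, and otherwise
the bound follows from \eqref{A} and \eqref{uppd}. Lemma \ref{lem}(i),
applied to the right side, gives \eqref{dis}.

\step{2} $(C_3)\Rightarrow(C_4)$.
Let $V$ satisfy \eqref{uppd} and \eqref{dis}. Lemma \ref{lem}(ii), applied
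to $\mu\circ\alpha_2^{-1}$, gives $w\in\Kinf\cap C^1$ with
\begin{equation}\label{w}
\dot V\le-p(t)w(V)+\Omega(|u|),\qquad 0\le w'\le1 .
\end{equation}
Choose any $q_0\in(0,\bar p]$, and let $q$ solve $\dot q=p-q$, $q(0)=q_0$.
From $q(t)=e^{-t}q_0+\int_0^te^{s-t}p(s)\,ds$ and \eqref{pe}, we get
$q_*\le q(t)\le\bar p$ for all $t\ge0$, where
$q_*=e^{-\tau}\min\{q_0,\varepsilon\}>0$. Define
\begin{equation}\label{sharp}
V^\sharp=V+q(t)\,w(V).
\end{equation}
This function is UPPD, because $V\le V^\sharp\le(1+\bar p)V$ and
$|\nabla V^\sharp|\le(1+\bar p)|\nabla V|+\bar pV$. Since
$1\le1+qw'(V)\le1+\bar p$, inequality \eqref{w} gives
\begin{equation}\label{decay}
\dot V^\sharp=\big(1+qw'(V)\big)\dot V+(p-q)\,w(V)
\le-q\,w(V)+(1+\bar p)\,\Omega(|u|).
\end{equation}
Here $q\,w(V)\ge q_*w(\alpha_1(|x|))$, and $q_*\,w\circ\alpha_1$ has a
minorant in $\Kinf\cap C^1$ by Lemma \ref{lem}(ii). So $V^\sharp$ is a
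strict DIS Lyapunov function.

\step{3} $(C_5)\Leftrightarrow(C_6)$.
By \eqref{pe},
\[
\varepsilon\,(h/\tau-1)^+\le\int_{t_o}^{t_o+h}p(s)\,ds\le\bar p\,h .
\]
Hence ISS(p) with $\beta(s,t)$ implies ISS with
$\beta(s,\varepsilon(t/\tau-1)^+)$, and ISS with $\beta(s,t)$ implies
ISS(p) with $\beta(s,t/\bar p)$.

\step{4} $(C_2)\Rightarrow(C_6)$.
Let $V$ be a strict ISS Lyapunov function, and take
$w\le\mu\circ\alpha_2^{-1}$ from Lemma \ref{lem}(ii). Let $\psi(s,\cdot)$
solve $y'=-w(y)$, $y(0)=s$. Since $w\in\Kinf$ is Lipschitz, $\psi\in\KL$.
Given a solution $\phi$ on $[t_o,t_o+h]$, put
\[
c=\alpha_2\big(\chi(|u_o|_{[t_o,t_o+h]})\big),\qquad
g(t)=V(t,\phi(t))-\psi(\alpha_2(|x_o|),t-t_o).
\]
Then $g$ is absolutely continuous and $g(t_o)\le0$. For almost every $t$
with $g(t)>c$, we have $|\phi(t)|\ge\chi(|u_o(t)|)$ and $V>\psi$, so
$\dot g\le-w(V)+w(\psi)\le0$. Therefore $g\le c$, which gives
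\[
|\phi(t_o+h)|\le\alpha_1^{-1}\big(2\psi(\alpha_2(|x_o|),h)\big)
+\alpha_1^{-1}(2c).
\]
This bound rules out finite escape times and is an ISS estimate.

\step{5} $(C_6)$ \emph{gives one function for each input level.}
Let \eqref{iss} hold with $p\equiv1$. By periodicity, it holds for negative
initial times too. Fix $r>0$, let $B=\{u\in\R^m:\gamma(|u|)\le r\}$, and
let $I(x)$ be the indicator function of the annulus $5r\le|x|<10r$. We
construct a smooth function $W$ on $\R^{1+n}$, of period $T$ in $t$, such
that
\begin{itemize}\itemsep0pt
\item[(a)] $W=0$ wherever $\beta(|x|,0)\le r$, and $W$ is constant outside
some strip;
\item[(b)] $W\ge I(x)$ everywhere, and $\dot W\le-I(x)$ whenever $u\in B$.
\end{itemize}

\emph{A Lipschitz function.} For measurable $d:[0,\infty)\to B$, let
$Z^d_h(z)=(t+h,X^d_h(z))$ be the solution of $dZ/dh=F(Z,d(h))$ that starts
from $z=(t,x)$. By ISS, $|X^d_h(z)|\le\beta(|x|,h)+r$. Define
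\begin{equation}\label{U}
U(z)=\sup_{h\ge0,\ d}\ e^h\big(|X^d_h(z)|-2r\big)^+ .
\end{equation}
Then $U$ has period $T$ in $t$, satisfies $U\ge|x|-2r$, and vanishes
wherever $\beta(|x|,0)\le r$.

Moreover, $U$ is bounded and Lipschitz on every strip $S_\rho$. To see
this, choose $H$ with $\beta(\rho,H)\le r$. On $S_\rho$, the terms of
\eqref{U} with $h\ge H$ vanish. Solutions from $S_\rho$ stay in
$S_{\beta(\rho,0)+r}$, where the maps $F(\cdot,u)$, $u\in B$, share a
Lipschitz constant $K$. The remaining terms are thus at most
$e^H\beta(\rho,0)$ and, by Gronwall's inequality, are
$e^{(K+1)H}$-Lipschitz in $z$. Their supremum inherits both bounds.

Applying a constant input $u\in B$ for a time $\delta$ and then an
arbitrary $d$ is one of the choices in \eqref{U}. Hence
$U(Z^u_\delta(z))\le e^{-\delta}U(z)$. Differentiating at $\delta=0$, we
find that at every point where $U$ is differentiable,
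\begin{equation}\label{dU}
\nabla U(z)\cdot F(z,u)\le-U(z)\qquad\text{for all }u\in B .
\end{equation}

\emph{Smoothing.} Put $M=r+\sup_{S_{10r}}U\ge9r$ and $R=M+4r$. Let $L\ge1$
be a Lipschitz constant on $S_{R+r}$ for $U$ and for all $F(\cdot,u)$,
$u\in B$. Let $\tilde U=\kappa*U$, where $\kappa$ is a smooth probability
density on $\R^{1+n}$ supported in $\{|y|\le r/L^2\}$. Then $\tilde U$ is
smooth, has period $T$ in $t$, and satisfies
\begin{equation}\label{sand}
\tilde U\ge|x|-3r\ \text{ everywhere},\qquad
\tilde U\le U+r\ \text{ on }S_R .
\end{equation}
For $z\in S_R$ and $u\in B$, replacing $F(z,u)$ by $F(z-y,u)$ and using
\eqref{dU} gives
\begin{equation}\label{moll}
\begin{aligned}
\nabla\tilde U(z)\cdot F(z,u)
&=\int\nabla U(z-y)\cdot F(z,u)\,\kappa(y)\,dy\\
&\le\int\big(-U(z-y)+L^2|y|\big)\kappa(y)\,dy\ \le\ r-\tilde U(z).
\end{aligned}
\end{equation}

\emph{Cutting off.} Take a smooth non-decreasing $G:\R\to[0,\infty)$ that
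vanishes on $(-\infty,r]$, satisfies $G\ge1$ and $G'\ge1/r$ on $[2r,M]$,
and is constant on $[M+r,\infty)$. Set $W=G(\tilde U)$.

If $\beta(|x|,0)\le r$, then $U=0$ and so $|x|\le2r$. Thus $\tilde U\le r$
by \eqref{sand}, and $W=0$. Outside $S_R$, \eqref{sand} gives
$\tilde U>M+r$, so $W$ is constant there. This proves (a).

For $u\in B$ we have
\[
\dot W\le G'(\tilde U)\,(r-\tilde U)
\]
everywhere: on $S_R$ this is \eqref{moll}, and elsewhere both sides vanish.
The right side is never positive, since $G'=0$ on $(-\infty,r]$. On the
annulus, \eqref{sand} gives $2r\le\tilde U\le M$, so $W\ge1$ and
$\dot W\le-1$. This proves (b).

\step{6} $(C_6)\Rightarrow(C_4)$.
For $k\in\mathbb Z$, let $W_k$ and $I_k$ be the functions of Step 5 for
$r=2^k$. By (a), periodicity and \eqref{A}, there are constants $N_k\ge1$
such that, for all $z$ and all $u\in\R^m$,
\begin{equation}\label{N}
W_k+|\nabla W_k|\le N_k,\qquad 1+|\dot W_k|\le N_k\,A(|u|).
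\end{equation}
Define
\[
V=\sum_{k\in\mathbb Z}c_kW_k,\qquad
c_k=\begin{cases}2^k,&k\ge0,\\ 2^k/N_k,&k<0.\end{cases}
\]
The terms with $k<0$ and their gradients are uniformly summable. By (a),
only finitely many terms with $k\ge0$ are nonzero on any given strip. So
$V$ is $C^1$, has period $T$ in $t$, and can be differentiated term by
term.

The annuli partition $\R^n\setminus\{0\}$. Hence
$\sum_kc_kI_k(x)=\ell(|x|)$, where $\ell(0)=0$ and $\ell=c_k$ on
$[5\cdot2^k,10\cdot2^k)$. By Lemma \ref{lem}(ii), $\ell$ has a minorant
$\mu\in\Kinf\cap C^1$, and (b) gives $V\ge\mu(|x|)$. By (a), $V(t,0)=0$.
This is the minimum of $V$, so also $\nabla V(t,0)=0$. By periodicity and
continuity, Lemma \ref{lem}(i) therefore applies to
$s\mapsto\sup_{S_s}(V+|\nabla V|)$. Thus $V$ is UPPD.

Finally, let $u\in\R^m$. If $2^k\ge\gamma(|u|)$, then $\dot W_k\le-I_k(x)$
by (b). For every other $k$, \eqref{N} gives
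$\dot W_k\le-I_k(x)+N_kA(|u|)$. Summing, we obtain
\[
\dot V\le-\mu(|x|)+a(|u|),\qquad\text{where}\quad
a(s)=A(s)\sum_{k:\ 2^k<\gamma(s)}c_kN_k .
\]
Since $c_kN_k=2^k$ for $k<0$, the non-decreasing function $a$ is finite,
and $a(s)\le2A(s)\gamma(s)$ when $\gamma(s)\le1$. By Lemma \ref{lem}(i),
$a$ has a majorant $\Omega\in\Kinf$. So $V$ is a strict DIS Lyapunov
function, and Theorem \ref{main} follows. \qed

\begin{rem}
The construction \eqref{sharp} retains the additional properties noted by
\citet{MM05}. It is explicit, since for $a=\mu\circ\alpha_2^{-1}$ one can
use $b(s)=\min\{s,a(s)\}$ in the proof of Lemma \ref{lem}. By Step 1, it
accepts either an ISS(p) or a DIS(p) Lyapunov function, and $V^\sharp$ is
strict in both senses. If $V$ and $p$ have period $\tau$, the choice
$q_0=(e^\tau-1)^{-1}\int_0^\tau e^sp(s)\,ds$ gives $q(\tau)=q_0$, so
$V^\sharp$ has period $\tau$. If $V,p,\mu,\alpha_2$ are $C^k$ with
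$1\le k\le\infty$, then $w=\mu\circ(\alpha_2+\mu+\mathrm{id})^{-1}$
satisfies \eqref{w} and makes $V^\sharp$ of class $C^k$. This last $w$ is
their choice with its constants removed.
\end{rem}

\begin{rem}
Steps 1--4 use periodicity only to know that $A$ is finite. They therefore
hold for any locally Lipschitz $f$ that is bounded on bounded sets of
$(x,u)$, uniformly in $t\ge0$. Steps 5 and 6 use periodicity, as does the
converse step of the original proof. If $N_k$ is enlarged so that it also
bounds all derivatives of $W_k$ of order at most $|k|$, then the function
$V$ of Step 6 is $C^\infty$.
\end{rem}

\section{Illustration}
\label{sec4}

We apply \eqref{sharp} to the rigid body tracking problem of
\citet[Section 4]{MM05}. Let $x\in\R^3$ be the angular velocity error, and
put $y=x_2+x_3\sin t$. With the feedback designed there and disturbances
$u_1,u_2$, the closed-loop equations are
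\[
\dot x_1=-x_1-x_2x_3+u_1,\qquad
\dot y=-y-x_3\sin t+u_2,\qquad
\dot x_3=(x_1+\sin t)\,x_2 .
\]
Their non-strict Lyapunov function $V=\frac12(x_1^2+y^2+x_3^2)$ satisfies
\[
\dot V=-x_1^2-y^2-x_3^2\sin^2t+x_1u_1+yu_2\le-V\sin^2t+\tfrac12|u|^2 .
\]
This is \eqref{w} with $p(t)=\sin^2t$, $\bar p=1$ and $w(s)=s$. The
periodic solution of $\dot q=p-q$ is
$q(t)=\frac12-\frac1{10}(\cos2t+2\sin2t)$, which lies in
$[\frac14,\frac34]$. Hence \eqref{sharp} and \eqref{decay} give
\[
V^\sharp=\Big(\frac32-\frac{\cos2t+2\sin2t}{10}\Big)V,\qquad
\dot V^\sharp\le-\tfrac14V+|u|^2 ,
\]
so $V^\sharp$ is a strict Lyapunov function in both senses.

\section{Conclusion}
\label{sec5}

For locally Lipschitz time-periodic systems and rates $p\in\mathcal P$,
the theorem of Malisoff and Mazenc comes down to two elementary
constructions. Filtering the decay rate makes a given Lyapunov function
strict. Summing cut-off functions over constant input levels produces a
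strict Lyapunov function from the ISS estimate. The second construction is
also a direct proof of the smooth converse ISS Lyapunov theorem for this
class of systems.

\end{document}
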